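\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}

\title{Self-Attention as a Gaussianizer: A Central Limit Theorem in Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Theories of long-context transformers often assume Gaussian or elliptical hidden states, because softmax attention then reduces to a covariance readout. Theories of depth mostly predict that hidden states collapse into clusters. We show that attention can produce the Gaussian law by itself. Consider a continuous-depth residual stack of one causal softmax head, with a positive definite score matrix, a negative value matrix and a skip gain $\lambda$. For $0<\lambda<1$ and almost every input sequence, the empirical law of the hidden states tends to an explicit Gaussian as depth and then context length grow. The input need not be stationary, ergodic or random. The range of $\lambda$ is sharp, and for $\lambda<1/3$ the squared readout error at position $n$ is $O(1/n)$, the rate of independent samples. We give two further results. (i) With layer normalization, the limit is the uniform law on the sphere at every temperature. At high temperature we bound the error at finite depth, uniformly in context length and dimension. (ii) With generic position embeddings, the covariance readout and multi-layer context forgetting hold simultaneously for every text, including text the model generated itself.
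\end{abstract}

\section{Introduction}
\label{sec:intro}

A softmax head returns an exponentially tilted mean of its context. If the context is distributed as $\mathcal N(0,\Sigma)$, the mean under the tilt $e^{p^\top h}$ is $\Sigma p$, so the head reads out the covariance. \citet{xu2026} build an account of in-context learning and repetition on this fact and its elliptical extension. Their multi-layer theory postulates that the hidden states at every layer are stationary, mixing and elliptical, and they list the lack of a derivation of the elliptical law among their limitations.

There are reasons to doubt that such a derivation exists. Text is discrete and non-stationary, and the token frequencies of self-generated text need not converge \citep{blumer2026}. A deterministic network adds no independent noise on which a classical central limit theorem could act. Moreover, the best-known theorems about deep attention predict collapse to a few points \citep{dong2021,geshkovski2023,karagodin2024}. We ask whether attention itself can nevertheless turn an arbitrary sequence into a Gaussian one.

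It can, when the attention output is subtracted from the residual stream. This sign pattern is a natural one. The gradient-descent stack of \citet{xu2026} ties queries to keys and subtracts the head output, and pretrained vision transformers show positive query--key and negative value--output diagonals \citep{trockman2023}.

Informally, the mechanism is as follows. Under the causal mask, each token descends a potential created by its predecessors. It can stop stably only where its attention distribution has at least the Gaussian variance. Positive definiteness of the exponential kernel forces the opposite inequality on average over tokens, and the deficit is a squared distance from the Gaussian law. Both statements hold up to terms caused by each token attending to itself, and these terms are negligible in a long context. The distance must therefore be small.

The paper makes four contributions.
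\begin{enumerate}
\item We prove a central limit theorem in depth for causal dot-product softmax attention, for almost every input and in a sharp parameter range (Theorem~\ref{thm:main}, Proposition~\ref{prop:sharp}).
\item For a larger, anisotropic family of weights, we show that every stable rest configuration is close to Gaussian (Theorem~\ref{thm:stable}).
\item Under layer normalization, we obtain the uniform law at every temperature, and a finite-depth rate at high temperature (Theorems~\ref{thm:sphere} and~\ref{thm:finite}).
\item We deduce the covariance readout and context forgetting with no assumption on the text (Corollaries~\ref{cor:text} and~\ref{cor:forget}).
\end{enumerate}

\section{Related work}
\label{sec:related}

\paragraph{Attention on Gaussian tokens.}
\citet{castin2025} show that mean-field attention maps Gaussian laws to Gaussian laws. \citet{boursier2026} and \citet{xu2026} quantify the resulting linear behaviour on long prompts. These works start from a Gaussian or elliptical input, whereas we prove that the Gaussian law attracts other inputs. The central limit theorem of \citet{fluct2026} concerns a different object: the sampling fluctuations around the mean-field flow.

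\paragraph{Token dynamics in depth.}
We use the continuous-depth model of \citet{sander2022} and \citet{geshkovski2023,geshkovski2025}. Most convergence results for it concern clustering, as do recent results for random weights \citep{fedorov2026,agazzi2026}. For unmasked repulsive attention on the sphere, the uniform law is known to minimize the interaction energy \citep{geshkovski2025,burger2025}, and a heat equation arises in a low-temperature mean-field limit \citep{bruno2025}. The closest work is that of \citet{karagodin2024}, from whom we take the view of causal attention as a sequence of gradient flows. They prove collapse for the identity value matrix, and conjecture diffuse clouds when its spectrum is negative. We know of no earlier theorem that gives a non-degenerate limit law for causal softmax attention from general inputs.

\paragraph{Stein discrepancies and herding.}
The numerator of our velocity field is a causal version of the field of Stein variational gradient descent \citep{liuwang2016}, whose fixed points satisfy Stein identities \citep{liuwang2018}. We measure error by a kernel Stein discrepancy \citep{liu2016,chwialkowski2016}. The idea that the divergence of the particle field produces this discrepancy is due to \citet{banerjee2025}. Our token-by-token summation resembles the analysis of kernel herding and Stein points \citep{chen2010,chen2018}, where each new point solves a global optimization problem. These analyses do not cover softmax attention, whose normalization gives every token its own varying clock. We remove this obstacle by proving that the attention matrix converges, using a transcendence theorem of \citet{ax1971}. We recall the same use of Ax's theorem for the finiteness of critical points of Gaussian mixtures, a question discussed by \citet{amendola2020}, and claim no priority for that device.

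\section{Theoretical Framework}

\subsection{Attention as negative feedback}
\label{sec:setup}

\paragraph{Notation.}
We write $\norm\cdot$ for Euclidean and operator norms and $\mathcal W_2$ for the quadratic Wasserstein distance. Positions are $i,j,n$ and depth is $s$. A constant $K$ may change from line to line. It may depend on the dimension, the weights and fixed parameters of the statement, but never on $n$ or the input.

\paragraph{Attention layer.}
For hidden states $h_1,h_2,\ldots\in\R^d$, define the empirical law and the softmax barycenter
\[
\mu_n:=\frac1n\sum_{i\le n}\delta_{h_i},\qquad
\bar X_n(p):=\frac{\sum_{i\le n}h_i\,e^{p^\top h_i}}{\sum_{i\le n}e^{p^\top h_i}}.
\]
With score matrix $W:=\Theta_K^\top\Theta_Q/\sqrt{d_k}$, a causal head outputs $\Theta_V\bar X_j(Wh_j)$ at position $j$. As usual, a token attends to itself. We repeat the layer
\begin{equation}\label{eq:layer}
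h_j\;\longleftarrow\;h_j+\eta\,\Theta_V\bigl(\bar X_j(Wh_j)-\lambda h_j\bigr),
\end{equation}
where $\lambda\in\R$ is the \emph{skip gain}. For $\Theta_V=-I$, this is an ordinary residual attention layer followed by multiplication by the constant $1+\eta\lambda$. Letting $\eta\to0$ gives the flow
\begin{equation}\label{eq:flow}
\dot h_j=\Theta_V\bigl(\bar X_j(Wh_j)-\lambda h_j\bigr),\qquad h_j(0)=x_j .
\end{equation}
The first $n$ equations form a closed smooth system with linear growth, so solutions exist at every depth.

\begin{assumption}[Negative feedback]\label{ass:neg}
The matrix $W$ is symmetric positive definite, and $W\Theta_V+\Theta_V^\top W\prec0$.
\end{assumption}

For example, one can take $\Theta_Q=\Theta_K$ of rank $d$ and any $\Theta_V$ in an open cone containing $-I$.

\subsection{A central limit theorem in depth}

\begin{theorem}[Gaussianization]\label{thm:main}
Let Assumption~\ref{ass:neg} hold, let $0<\lambda<1$, and put $\Sigma:=\lambda W^{-1}$. Take $\gamma=1$ if $\lambda<1/3$, and any $\gamma\in(0,1-\lambda)$ otherwise.
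\begin{itemize}
\item[\textup{(a)}] For every input, each $h_j(s)$ is bounded in $s$, and each score $h_i(s)^\top Wh_j(s)$ converges as $s\to\infty$.
\item[\textup{(b)}] For every $n$, Lebesgue-almost every $(x_1,\ldots,x_n)$ and every $R>0$,
\begin{equation}\label{eq:main}
\limsup_{s\to\infty}\ \sup_{\norm p\le R}\norm{\bar X_n(p)-\Sigma p}^2\le K_R\,n^{-\gamma}.
\end{equation}
\item[\textup{(c)}] There are numbers $\varepsilon_n\to0$, independent of the input, such that for the same inputs
\[
\limsup_{s\to\infty}\ \mathcal W_2\bigl(\mu_n,\mathcal N(0,\Sigma)\bigr)\le\varepsilon_n .
\]
\end{itemize}
\end{theorem}

A null set must be excluded, since identical inputs $x_1=\cdots=x_n$ stay identical. The range of $\lambda$ cannot be enlarged.

\begin{proposition}[Sharpness]\label{prop:sharp}
Let Assumption~\ref{ass:neg} hold. If $\lambda\le0$, then $h_j(s)\to0$ for every input and every $j$. If $\lambda\ge1$, $x_1\ne0$ and $x_2\ne x_1$, then $\norm{h_1(s)}+\norm{h_2(s)}\to\infty$.
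\end{proposition}

Appendix~\ref{app:sharp} proves the proposition. The rest of this section proves the theorem.

\subsection{Stable rest configurations are Gaussian}
\label{sec:stable}

\paragraph{Standard coordinates.}
Set $z_j:=\Sigma^{-1/2}h_j$, $\Omega:=\Sigma^{1/2}W\Sigma^{1/2}$ and $C:=-\Sigma^{-1/2}\Theta_V\Sigma^{1/2}$, and define
\[
\xi_y(x):=(\Omega x-y)\,e^{x^\top\Omega y}.
\]
The flow becomes $\dot z_j=v_j(z_j)$, where
\begin{equation}\label{eq:field}
v_j:=\frac{Cg_j}{Z_j},\qquad
g_j(x):=\sum_{i<j}\xi_{z_i}(x)+\xi_x(x),\qquad
Z_j(x):=\sum_{i<j}e^{x^\top\Omega z_i}+e^{x^\top\Omega x}.
\end{equation}
In Theorem~\ref{thm:main} we have $\Omega=\lambda I$ and $C+C^\top\succ0$. In this subsection we allow any symmetric $\Omega$ with $0\prec\Omega\prec I$. This corresponds to replacing the term $\lambda h_j$ in~\eqref{eq:flow} by a general covariance readout $\Sigma Wh_j$.

\paragraph{Rest and stability.}
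A configuration $(z_1,\ldots,z_n)$ is \emph{at rest} if $v_j(z_j)=0$ for all $j\le n$. It is \emph{weakly stable} if, in addition,
\begin{equation}\label{eq:weak}
\sum_{j\le n}Z_j(z_j)\,\dv v_j(z_j)\le0 .
\end{equation}
Derivatives of $v_j$ are taken with the earlier tokens held fixed. The Jacobian of the whole system is block triangular with diagonal blocks $Dv_j(z_j)$. Hence~\eqref{eq:weak} holds whenever that Jacobian has no eigenvalue with positive real part.

\paragraph{Stein discrepancy.}
Let $\mathcal H$ be the reproducing kernel Hilbert space of $\kappa(x,y)=e^{x^\top\Omega y}$. The $a$th coordinate of $\xi_y$ is $\xi_y^a=(\partial_{y_a}-y_a)\kappa(\cdot,y)$. Since $\kappa$ is smooth, this function lies in $\mathcal H$, and
\begin{equation}\label{eq:reproduce}
\langle \xi_y^a,f\rangle_{\mathcal H}=\partial_af(y)-y_af(y)\qquad(f\in\mathcal H).
\end{equation}
The discrepancy of a configuration is
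\[
\mathcal D_n:=\Bigl\lVert\frac1n\sum_{i\le n}\xi_{z_i}\Bigr\rVert_{\mathcal H^d}.
\]
It controls the readout error at all queries at once.

\begin{lemma}[Discrepancy controls the readout]\label{lem:readout}
Let $\bar X^z_n$ be the barycenter of $z_1,\ldots,z_n$. For every $p\in\R^d$,
\[
\norm{\bar X^z_n(p)-p}\le\mathcal D_n\exp\Bigl(\tfrac12p^\top\Omega^{-1}p+\mathcal D_n\norm p\Bigr).
\]
Along any sequence of configurations whose discrepancy tends to zero, the empirical laws converge to $\mathcal N(0,I)$ in $\mathcal W_2$.
\end{lemma}

\begin{proof}
Let $M(p):=n^{-1}\sum_ie^{p^\top z_i}$. Evaluating $n^{-1}\sum_i\xi_{z_i}$ at $x=\Omega^{-1}p$ gives
\[
M(p)\norm{p-\bar X_n^z(p)}\le\mathcal D_n\,\kappa(x,x)^{1/2}=\mathcal D_n\,e^{p^\top\Omega^{-1}p/2}.
\]
At $p=0$, this bounds the norm of the empirical mean by $\mathcal D_n$. Jensen's inequality then gives $M(p)\ge e^{-\mathcal D_n\norm p}$, which proves the first claim. Since $\nabla\log M=\bar X_n^z$ and $M(0)=1$, a vanishing discrepancy implies $M(p)\to e^{\norm p^2/2}$ for every $p$. This gives weak convergence together with convergence of all moments.
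\end{proof}

Self-attention will contribute terms of size $e^{z_j^\top\Omega z_j}$. The following bound controls them and is proved in Appendix~\ref{app:tail}.

\begin{lemma}[Tails at rest]\label{lem:tail}
Let $C$ be invertible and $0<\theta<1/(1+\norm\Omega)$. Every configuration at rest satisfies $\sum_{j\le n}e^{\theta z_j^\top\Omega z_j}\le Kn$.
\end{lemma}

\begin{theorem}[Stability forces Gaussianity]\label{thm:stable}
Let $C$ and $\Omega$ be symmetric, with $C\succ0$ and $0\prec\Omega\prec I$. For each $\gamma<1-\norm\Omega$, every weakly stable configuration satisfies
\[
\mathcal D_n^2\le Kn^{-\gamma}.
\]
If the quadratic form $x^\top(I-3\Omega)C(I-\Omega)x$ is positive definite, this holds with $\gamma=1$.
\end{theorem}

\begin{proof}
For a vector field $f$, write $\mathcal Sf(x):=\dv(Cf)(x)-x^\top Cf(x)$. By~\eqref{eq:reproduce},
\begin{equation}\label{eq:stein}
k_C(x,y):=\sum_{a,b}C_{ab}\langle\xi_x^a,\xi_y^b\rangle_{\mathcal H}
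=\mathcal S\xi_y(x)
=e^{x^\top\Omega y}\bigl[\tr(C\Omega)+(\Omega y-x)^\top C(\Omega x-y)\bigr].
\end{equation}
This kernel is symmetric, and $\sum_{i,j}k_C(z_i,z_j)\ge\lambda_{\min}(C)\,n^2\mathcal D_n^2$.

\emph{One token.} The self term $f(x):=\xi_x(x)=-(I-\Omega)x\,e^{x^\top\Omega x}$ satisfies
\[
\mathcal Sf(x)=-e^{x^\top\Omega x}\bigl[\tr\bigl(C(I-\Omega)\bigr)-x^\top(I-2\Omega)C(I-\Omega)x\bigr].
\]
At rest we have $g_j(z_j)=0$, and therefore
\[
Z_j(z_j)\dv v_j(z_j)=\mathcal Sg_j(z_j)=\sum_{i<j}k_C(z_j,z_i)+\mathcal Sf(z_j).
\]

\emph{Summation.} Double this identity, sum over $j$, and add the diagonal terms $k_C(z_j,z_j)$. We obtain
\begin{equation}\label{eq:identity}
\sum_{i,j\le n}k_C(z_i,z_j)=2\sum_{j\le n}Z_j(z_j)\dv v_j(z_j)+\sum_{j\le n}\psi(z_j),
\end{equation}
where
\[
\psi(x):=k_C(x,x)-2\mathcal Sf(x)
=e^{x^\top\Omega x}\bigl[\tr\bigl(C(2I-\Omega)\bigr)-x^\top(I-3\Omega)C(I-\Omega)x\bigr].
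\]
Weak stability now gives $\lambda_{\min}(C)\,n^2\mathcal D_n^2\le\sum_j\psi(z_j)$.

\emph{The self terms.} If the quadratic form in $\psi$ is positive definite, then $\psi$ is bounded above and the sum is at most $Kn$. In general, set $r:=2-\gamma>1+\norm\Omega$ and choose $\theta$ with $1/r<\theta<1/(1+\norm\Omega)$. Then $\psi(x)\le Ke^{r\theta x^\top\Omega x}$, so Lemma~\ref{lem:tail} gives
\[
\sum_j\psi(z_j)\le K\Bigl(\sum_je^{\theta z_j^\top\Omega z_j}\Bigr)^r\le Kn^{2-\gamma}.\qedhere
\]
\end{proof}

\subsection{Almost every input settles stably}
\label{sec:settle}

We return to $\Omega=\lambda I$ with $0<\lambda<1$, and $C+C^\top\succ0$. Direct differentiation shows that $g_j(x)=-e^{\lambda^2\norm x^2/2}\,\nabla\Phi_j(x)$, where
\begin{equation}\label{eq:potential}
\Phi_j(x):=\frac1\lambda\sum_{i<j}e^{\lambda x^\top z_i-\lambda^2\norm x^2/2}
+\frac{1-\lambda}{\lambda(2-\lambda)}\,e^{\lambda(2-\lambda)\norm x^2/2}.
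\end{equation}
Each token thus descends a moving potential. The critical points of this potential can be degenerate and non-isolated, so a token might drift among them forever. The next lemma shows that such drift cannot change the scores.

\begin{lemma}[Finitely many attention patterns]\label{lem:finite}
Fix $z_1,\ldots,z_{j-1}$. On the set $\{x:v_j(x)=0\}$, the vector $(x^\top z_1,\ldots,x^\top z_{j-1},x^\top x)$ takes only finitely many values.
\end{lemma}

\begin{proposition}[Settling]\label{prop:settle}
For every input and all $i,j$, the trajectory $z_j(s)$ is bounded, $\dot z_j(s)\to0$, and $z_i(s)^\top z_j(s)$ converges. For almost every input of length $n$, some limit point of $(z_1(s),\ldots,z_n(s))$ as $s\to\infty$ is weakly stable.
\end{proposition}

The proofs are in Appendices~\ref{app:finite} and~\ref{app:settle}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (a) is contained in Proposition~\ref{prop:settle}. For almost every input, that proposition also supplies a weakly stable limit point $z^\star$. At $z^\star$ we have $Z_j\dv v_j=\tr(C\,Dg_j)$, and $Dg_j$ is symmetric there because it is a multiple of $\nabla^2\Phi_j$. Thus $z^\star$ remains weakly stable when $C$ is replaced by its symmetric part. Theorem~\ref{thm:stable} gives $\mathcal D_n(z^\star)^2\le Kn^{-\gamma}$. Its quadratic form is $(1-3\lambda)(1-\lambda)x^\top Cx$, so $\gamma=1$ is allowed when $\lambda<1/3$.

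By~\eqref{eq:stein}, $\mathcal D_n^2=n^{-2}\sum_{i,j}k_I(z_i,z_j)$ is a continuous function of the Gram matrix of the tokens. The Gram matrix converges, so $\mathcal D_n(z(s))\to\mathcal D_n(z^\star)$. Since $\bar X_n(p)=\Sigma^{1/2}\bar X_n^z(\Sigma^{1/2}p)$, the first claim of Lemma~\ref{lem:readout} gives (b). For (c), let $\varepsilon_n$ be the supremum of $\mathcal W_2(\mu_n,\mathcal N(0,\Sigma))$ over configurations with $\mathcal D_n^2\le2Kn^{-\gamma}$. The second claim of that lemma shows that $\varepsilon_n\to0$.
\end{proof}

\section{Layer normalization and rotational invariance}
\label{sec:sphere}

We now remove the skip gain and normalize each token instead. Let $d\ge2$, $W=\beta I$ with $\beta>0$, and $\Theta_V=-I$. A layer replaces $h_j$ by the unit vector in the direction of $h_j-\eta\bar X_j(\beta h_j)$. The corresponding flow on $S^{d-1}$ is
\begin{equation}\label{eq:sphere}
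\dot h_j=-(I-h_jh_j^\top)\,\bar X_j(\beta h_j),\qquad h_j(0)=x_j .
\end{equation}
In this section $\nabla$, $\dv$ and $\Delta$ are spherical. Equation~\eqref{eq:sphere} reads $\dot h_j=v_j(h_j)$, with
\begin{equation}\label{eq:sphere-field}
\Phi_j(x):=\sum_{i<j}e^{\beta x^\top h_i},\qquad Z_j:=\Phi_j+e^\beta,\qquad v_j:=-\frac{\nabla\Phi_j}{\beta Z_j}.
\end{equation}

\subsection{The uniform law at every temperature}

Let $\sigma$ be the uniform law on the sphere. Put $c_0:=\int e^{\beta x^\top y}\,d\sigma(y)$ and $\kappa_0(x,y):=e^{\beta x^\top y}-c_0$. We measure error by the maximum mean discrepancy $\mathcal M_n$, defined by
\[
\mathcal M_n^2:=\iint e^{\beta x^\top y}\,d(\mu_n-\sigma)(x)\,d(\mu_n-\sigma)(y)=\frac1{n^2}\sum_{i,j\le n}\kappa_0(h_i,h_j).
\]
The functions $e^{p^\top x}$ and $x_ae^{p^\top x}$ belong to the Hilbert space of the kernel $e^{\beta x^\top y}$ on $\R^d$, with norms bounded for bounded $p$. Also $e^{p^\top x}\ge e^{-\norm p}$ on the sphere. Hence $\mathcal M_n\to0$ implies $\mu_n\to\sigma$ weakly, and
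\[
\sup_{\norm p\le R}\norm{\bar X_n(p)-m_\sigma(p)}\le K_R\,\mathcal M_n .
\]
Here $m_\sigma(p)$ is the tilted mean of $\sigma$. It is a positive multiple of $p$, the rotational readout of \citet[Theorem~3.3]{xu2026}.

\begin{theorem}[Equidistribution]\label{thm:sphere}
For every $\beta>0$, every $n$ and almost every $(x_1,\ldots,x_n)\in(S^{d-1})^n$, the attention matrix of~\eqref{eq:sphere} converges and
\[
\lim_{s\to\infty}\mathcal M_n^2\le\frac{\beta e^\beta}{n}.
\]
\end{theorem}

For comparison, independent uniform samples have $\E\mathcal M_n^2=(e^\beta-c_0)/n$.

\begin{proof}
Expand $e^{\beta x^\top y}=\sum_{k\ge0}c_k\Pi_k(x,y)$, where $\Pi_k$ is the projection kernel onto spherical harmonics of degree $k$. Positive definiteness gives $c_k\ge0$. Define
\[
G(x,y):=-\frac1\beta\Delta_xe^{\beta x^\top y}=\frac1\beta\sum_{k\ge1}k(k+d-2)\,c_k\Pi_k(x,y).
\]
With $t=x^\top y$, we also have $G=e^{\beta t}[(d-1)t-\beta(1-t^2)]$. Therefore, in the order of positive semidefinite kernels,
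\begin{equation}\label{eq:order}
0\preceq\kappa_0\preceq\frac{\beta}{d-1}\,G,\qquad G(x,x)=(d-1)e^\beta .
\end{equation}
Set $S_j:=\sum_{i<j}G(h_j,h_i)$ and $A_n:=\sum_{i,j\le n}G(h_i,h_j)$. From~\eqref{eq:sphere-field} and the definitions,
\begin{equation}\label{eq:sphere-div}
\dv v_j(h_j)=\frac{S_j}{Z_j(h_j)}+\beta\norm{v_j(h_j)}^2,\qquad
A_j=A_{j-1}+(d-1)e^\beta+2S_j .
\end{equation}
Appendices~\ref{app:finite} and~\ref{app:settle} prove Proposition~\ref{prop:settle} for this flow as well. So the Gram matrix converges, and for almost every input some limit point is weakly stable. At that point, \eqref{eq:weak} and~\eqref{eq:sphere-div} give $\sum_jS_j\le0$, whence $A_n\le n(d-1)e^\beta$. By~\eqref{eq:order}, $\mathcal M_n^2\le\beta e^\beta/n$ there. Since $\mathcal M_n$ depends only on the Gram matrix, the claim follows.
\end{proof}

\subsection{Finite depth suffices at high temperature}

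The preceding theorems send depth to infinity before context length. For small $\beta$, the two errors can be bounded separately.

\begin{theorem}[Finite-depth rate]\label{thm:finite}
Let $0<\beta\le1/4$. Suppose the input is random and satisfies
\[
\E\,\mathrm{KL}\bigl(\mathrm{Law}(x_j\mid x_1,\ldots,x_{j-1})\,\Vert\,\sigma\bigr)\le H\qquad\text{for every }j.
\]
Then, for all $n\ge1$ and $T>0$,
\[
\frac1T\int_0^T\E\,\mathcal M_n(s)^2\,ds\le\beta\Bigl(\frac8n+\frac{3H}{(d-1)T}\Bigr).
\]
\end{theorem}

Appendix~\ref{app:rate} contains the proof. As an example, choose each token adversarially and then perturb it uniformly within a cap of angular radius $\delta\le\pi$. The cap has measure at least $(\delta/\pi)^{d-1}$, so we may take $H=(d-1)\log(\pi/\delta)$. The depth error is then at most $3\beta\log(\pi/\delta)/T$, whatever the dimension and the context length.

\section{Covariance readout and forgetting for arbitrary text}
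\label{sec:text}

We return to the setting of Theorem~\ref{thm:main}. Let $e$ embed a countable vocabulary in $\R^d$. A text $(w_j)_{j\ge1}$ enters the network as $x_j=e(w_j)+\pi_j$. The position embeddings $\pi_j$ are drawn once, independently, from laws with densities, and are then frozen. They may be arbitrarily small.

\begin{corollary}[Readout for every text]\label{cor:text}
With probability one over $(\pi_j)$, the conclusions of Theorem~\ref{thm:main} hold simultaneously for every text and every $n$.

Suppose also that the vocabulary is finite, and fix $N$ and $R$. For all sufficiently large $T$, and then all sufficiently large $L$, the $L$-layer network~\eqref{eq:layer} with $\eta=T/L$ satisfies
\[
\sup_{\norm p\le R}\norm{\bar X_n(p)-\Sigma p}^2\le2K_R\,n^{-\gamma}\qquad\text{for every text and every }n\le N.
\]
\end{corollary}

\begin{proof}
Each finite word lands in the exceptional null set with probability zero, and there are countably many words. In the second claim only finitely many words occur, so~\eqref{eq:main} holds with constant $\frac32K_R$ at every sufficiently large depth $T$. The network is the Euler scheme for the smooth flow~\eqref{eq:flow}, and it converges on $[0,T]$ as $L\to\infty$.
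\end{proof}

Any further head placed on these states therefore computes a covariance readout on bounded queries. For $\lambda<1/3$, the squared error has the order $1/n$ that \citet[Theorem~3.6]{xu2026} obtain in expectation under mixing and ellipticity. A counterpart of their multi-layer forgetting theorem also holds, with no equilibrium assumption.

\begin{corollary}[Context forgetting]\label{cor:forget}
Fix position embeddings as in Corollary~\ref{cor:text}. For each text, let $(h_j^\infty)_{j\ge1}$ be any coordinatewise limit point of the flow. Feed it to $L$ further causal softmax layers without positional terms. Assume that their query, key and value maps are bounded and Lipschitz, and that their residual blocks are Lipschitz. Then there is a map $F^{(L)}$, determined by the weights alone, such that the final states $y_j^{(L)}$ satisfy
\[
\sup_{\mathrm{texts}}\ \bigl\lVert y_j^{(L)}-F^{(L)}(h_j^\infty)\bigr\rVert\longrightarrow0\qquad(j\to\infty).
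\]
\end{corollary}

\begin{proof}
Start with $F^{(0)}=\mathrm{id}$, and suppose the claim holds at layer $\ell-1$ with a Lipschitz map $F^{(\ell-1)}$. For a head with key map $k$ and value map $u$, the functions $f_q(y):=(1,u(y))\,e^{q^\top k(y)}$ are bounded and Lipschitz, uniformly over bounded $q$. By the inductive hypothesis and Theorem~\ref{thm:main}(c),
\[
\frac1j\sum_{i\le j}f_q\bigl(y_i^{(\ell-1)}\bigr)\longrightarrow\E_{h\sim\mathcal N(0,\Sigma)}f_q\bigl(F^{(\ell-1)}(h)\bigr),
\]
uniformly over texts and bounded $q$. The first coordinate is the normalized softmax denominator and is bounded away from zero. The head output therefore converges uniformly to a Lipschitz function of its query. Inserting this function into the residual block defines a Lipschitz map $F^{(\ell)}$ with the required property.
\end{proof}

Both corollaries cover self-generated text under any sampler. They apply to a text that repeats one word forever, and to a text whose word frequencies never converge.

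\section{Conclusion}
\label{sec:conclusion}

The distributional hypothesis behind the covariance readout can be an outcome of attention. In the stacks studied here, causal softmax attention with negative feedback drives almost every input to a weakly stable rest configuration. Long configurations of this kind are nearly Gaussian, or nearly uniform under layer normalization. Stability takes the role that independence has in the classical central limit theorem.

\paragraph{Scope and limitations.}
The Gaussianizing stack has one weight-tied head, a symmetric score matrix and no MLP, and we make no empirical claim about trained models. Theorems~\ref{thm:main} and~\ref{thm:sphere} give no bound on the depth required at a given context length. Theorem~\ref{thm:finite} gives one only on the sphere with $\beta\le1/4$. The constants in Theorem~\ref{thm:main} can grow rapidly with $d$, and we do not know the optimal exponent $\gamma$. For anisotropic $\Omega$ we describe the stable rest configurations but do not prove that the flow reaches one. Finally, the limiting covariance is set by the weights and carries no information about the prompt. The individual state $h_j^\infty$ can still depend on the context, so Corollary~\ref{cor:forget} does not imply that generation is a Markov chain on words.

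\begin{thebibliography}{99}
\small

\bibitem[Agazzi et~al.(2026)]{agazzi2026}
A.~Agazzi, G.~Bruno, E.~Mosig Garc\'ia, S.~Saviozzi, and M.~Romito. Stochastic scaling limits and synchronization by noise in deep transformer models. arXiv:2604.26898, 2026.

\bibitem[Am\'endola et~al.(2020)]{amendola2020}
C.~Am\'endola, A.~Engstr\"om, and C.~Haase. Maximum number of modes of Gaussian mixtures. \emph{Information and Inference}, 2020.

\bibitem[arXiv:2612.11871(2026)]{fluct2026}
Central limit theorem and Gaussian fluctuations for mean-field transformer dynamics. arXiv:2612.11871, 2026.

\bibitem[Ax(1971)]{ax1971}
J.~Ax. On Schanuel's conjectures. \emph{Annals of Mathematics}, 93:252--268, 1971.

\bibitem[Banerjee et~al.(2025)]{banerjee2025}
S.~Banerjee, K.~Balasubramanian, and P.~Ghosal. Improved finite-particle convergence rates for Stein variational gradient descent. \emph{ICLR}, 2025.

\bibitem[Bierstone and Milman(1988)]{bierstone1988}
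E.~Bierstone and P.~Milman. Semianalytic and subanalytic sets. \emph{Publ. Math. IH\'ES}, 67:5--42, 1988.

\bibitem[Blumer et~al.(2026)]{blumer2026}
K.~Blumer, D.-C. Juan, J.~Kleinberg, R.~Kumar, C.~Rashtchian, and A.~Tomkins. Asymptotic behavior of transformers. arXiv:2610.19358, 2026.

\bibitem[Boursier and Boyer(2026)]{boursier2026}
E.~Boursier and C.~Boyer. Softmax as linear attention in the large-prompt regime: a measure-based perspective. \emph{ICML}, 2026.

\bibitem[Bruno et~al.(2025)]{bruno2025}
G.~Bruno, F.~Pasqualotto, and A.~Agazzi. A multiscale analysis of mean-field transformers in the moderate interaction regime. \emph{NeurIPS}, 2025.

\bibitem[Burger et~al.(2025)]{burger2025}
M.~Burger, S.~Kabri, Y.~Korolev, T.~Roith, and L.~Weigand. Analysis of mean-field models arising from self-attention dynamics in transformer architectures with layer normalization. \emph{Phil. Trans. R. Soc. A}, 2025.

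\bibitem[Castin et~al.(2025)]{castin2025}
V.~Castin, P.~Ablin, J.~A. Carrillo, and G.~Peyr\'e. A unified perspective on the dynamics of deep transformers. arXiv:2501.18322, 2025.

\bibitem[Chen et~al.(2010)]{chen2010}
Y.~Chen, M.~Welling, and A.~Smola. Super-samples from kernel herding. \emph{UAI}, 2010.

\bibitem[Chen et~al.(2018)]{chen2018}
W.~Y. Chen, L.~Mackey, J.~Gorham, F.-X. Briol, and C.~Oates. Stein points. \emph{ICML}, 2018.

\bibitem[Chwialkowski et~al.(2016)]{chwialkowski2016}
K.~Chwialkowski, H.~Strathmann, and A.~Gretton. A kernel test of goodness of fit. \emph{ICML}, 2016.

\bibitem[Dong et~al.(2021)]{dong2021}
Y.~Dong, J.-B. Cordonnier, and A.~Loukas. Attention is not all you need: pure attention loses rank doubly exponentially with depth. \emph{ICML}, 2021.

\bibitem[Fedorov et~al.(2026)]{fedorov2026}
L.~Fedorov, M.~E. Sander, R.~Elie, P.~Marion, and M.~Lauri\`ere. Clustering in deep stochastic transformers. arXiv:2601.21942, 2026.

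\bibitem[Geshkovski et~al.(2023)]{geshkovski2023}
B.~Geshkovski, C.~Letrouit, Y.~Polyanskiy, and P.~Rigollet. The emergence of clusters in self-attention dynamics. \emph{NeurIPS}, 2023.

\bibitem[Geshkovski et~al.(2025)]{geshkovski2025}
B.~Geshkovski, C.~Letrouit, Y.~Polyanskiy, and P.~Rigollet. A mathematical perspective on transformers. \emph{Bull. Amer. Math. Soc.}, 2025.

\bibitem[Karagodin et~al.(2024)]{karagodin2024}
N.~Karagodin, Y.~Polyanskiy, and P.~Rigollet. Clustering in causal attention masking. \emph{NeurIPS}, 2024.

\bibitem[Liu et~al.(2016)]{liu2016}
Q.~Liu, J.~Lee, and M.~Jordan. A kernelized Stein discrepancy for goodness-of-fit tests. \emph{ICML}, 2016.

\bibitem[Liu and Wang(2016)]{liuwang2016}
Q.~Liu and D.~Wang. Stein variational gradient descent: a general purpose Bayesian inference algorithm. \emph{NeurIPS}, 2016.

\bibitem[Liu and Wang(2018)]{liuwang2018}
Q.~Liu and D.~Wang. Stein variational gradient descent as moment matching. \emph{NeurIPS}, 2018.

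\bibitem[Sander et~al.(2022)]{sander2022}
M.~E. Sander, P.~Ablin, M.~Blondel, and G.~Peyr\'e. Sinkformers: transformers with doubly stochastic attention. \emph{AISTATS}, 2022.

\bibitem[Trockman and Kolter(2023)]{trockman2023}
A.~Trockman and J.~Z. Kolter. Mimetic initialization of self-attention layers. \emph{ICML}, 2023.

\bibitem[Xu and Fang(2026)]{xu2026}
H.~Xu and G.~Fang. Self-attention as a covariance readout: a unified view of in-context learning and repetition. arXiv:2605.10466, 2026.

\end{thebibliography}

\clearpage
\appendix

\begin{center}
{\Large\textbf{Appendix of ``Self-Attention as a Gaussianizer''}}
\end{center}

\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:sharp}}
\label{app:sharp}

\begin{proof}
Use the coordinates $u_j:=W^{1/2}h_j$. The scores are $u_j^\top u_i$, and the flow is
\[
\dot u_j=C\Bigl(\lambda u_j-\sum_{i\le j}a_{ji}u_i\Bigr),\qquad C=-W^{1/2}\Theta_VW^{-1/2},
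\]
where $a_{ji}$ are the attention weights. Assumption~\ref{ass:neg} gives $u^\top Cu\ge c\norm u^2$ for some $c>0$.

Let $\lambda\le0$, and suppose inductively that $u_i\to0$ for $i<j$. Since $\norm{u_j}^2-u_j^\top u_i\ge-\norm{u_i}^2/4$, the self weight $a_{jj}$ is bounded below by some $a_0>0$. Hence
\[
\tfrac12\tfrac d{ds}\norm{u_j}^2\le-ca_0\norm{u_j}^2+o(1)\norm{u_j},
\]
and $u_j\to0$.

If $\lambda>1$, then $\dot u_1=(\lambda-1)Cu_1$, so $\norm{u_1}\to\infty$. If $\lambda=1$, then $u_1$ is constant and $y:=u_2-u_1\neq0$ solves $\dot y=a_{21}Cy$. Thus $\norm y$ increases. If it were bounded, $a_{21}$ would be bounded below and $\norm y$ would grow exponentially, a contradiction. So $\norm y\to\infty$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:tail}}
\label{app:tail}

\begin{proof}
Choose $\theta'$ with $\theta<\theta'<1/(1+\norm\Omega)$, and set $\Gamma:=\theta'\Omega$. All matrices below commute. We have $\Gamma\prec I/2$, and
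\begin{equation}\label{eq:gap}
P:=\Omega-\Gamma-\Omega^2(I-\Gamma)=\Omega(I-\Omega)\bigl(I-\theta'(I+\Omega)\bigr)\succ0 .
\end{equation}

\medskip\noindent\textbf{Step 1: The heaviest cube.}
Partition $\R^d$ into half-open unit cubes with centers $c\in\mathbb Z^d$. Let $N_c$ count the tokens in the cube with center $c$, and put
\[
B:=\max_cN_c\,e^{c^\top\Gamma c}.
\]
Let $c_\star$ attain the maximum, and let $x=z_j$ be the token of largest index in its cube. Token $j$ attends to all $N_{c_\star}$ tokens in that cube. We will show that $\norm x\le K$.

Completing the square gives, for every $p\in\R^d$,
\begin{equation}\label{eq:mgf}
\sum_{i\le n}e^{p^\top z_i}\le B\,e^{\sqrt d\norm p}\sum_ce^{p^\top c-c^\top\Gamma c}
\le KB\exp\Bigl(\tfrac14p^\top\Gamma^{-1}p+\sqrt d\norm p\Bigr).
\end{equation}

\medskip\noindent\textbf{Step 2: Balance at rest.}
Set $b:=(I-2\Gamma)\Omega x$ and $t_i:=b^\top(z_i-\Omega x)$. The equation $g_j(x)=0$ gives $\sum_{i\le j}e^{x^\top\Omega z_i}t_i=0$, so the positive and negative parts of this sum are equal. Using $(-t)_+\le e^{-t}$, and then~\eqref{eq:mgf} with $p=2\Gamma\Omega x$, we get
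\begin{equation}\label{eq:upper}
\sum_{i\le j}e^{x^\top\Omega z_i}(t_i)_+
\le e^{b^\top\Omega x}\sum_{i\le j}e^{(2\Gamma\Omega x)^\top z_i}
\le KB\exp\bigl(x^\top\Omega^2(I-\Gamma)x+K\norm x\bigr).
\end{equation}

\medskip\noindent\textbf{Step 3: The contribution of the heaviest cube.}
For $z_i$ in the same cube as $x$,
\[
t_i\ge x^\top(I-2\Gamma)\Omega(I-\Omega)x-K\norm x,\qquad
x^\top\Omega z_i\ge x^\top\Omega x-K\norm x .
\]
The first quadratic form is positive definite. So either $\norm x\le K$ already, or $t_i\ge1$ for all these tokens. In the latter case, since $N_{c_\star}=Be^{-c_\star^\top\Gamma c_\star}$, the left side of~\eqref{eq:upper} is at least
\[
B\exp\bigl(x^\top(\Omega-\Gamma)x-K\norm x-K\bigr).
\]
Cancelling $B$ gives $x^\top Px\le K\norm x+K$. By~\eqref{eq:gap}, $\norm x\le K$ in this case too.

\medskip\noindent\textbf{Conclusion.}
It follows that $\norm{c_\star}\le K$ and $B\le Kn$. Hence $N_c\le Kn\,e^{-\theta'c^\top\Omega c}$ for every $c$. Since $\theta<\theta'$, summing over the cubes proves the lemma.
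\end{proof}

\subsection{Proof of Lemma~\ref{lem:finite}}
\label{app:finite}

We treat the fields~\eqref{eq:field} and~\eqref{eq:sphere-field} together. In the Euclidean case put $b=\lambda$. In the spherical case put $b=\beta$ and $z_i=h_i$. We use two published results.
\begin{itemize}
\item \emph{Ax's theorem} \citep[Theorem~3]{ax1971}. If $r\ge1$ and $y_1,\ldots,y_r\in\mathbb C[[\tau]]$ have zero constant terms and are linearly independent over $\mathbb Q$, then the field $\mathbb C(y_1,\ldots,y_r,e^{y_1},\ldots,e^{y_r})$ has transcendence degree at least $r+1$ over $\mathbb C$.
\item \emph{Stratification} \citep[Section~2]{bierstone1988}. A compact real-analytic subset of $\R^d$ is a finite union of connected real-analytic submanifolds.
\end{itemize}

\begin{proof}
The zero set of $v_j$ is real-analytic. It is compact, since in the Euclidean case the self term dominates $g_j$ for large $\norm x$. By stratification, it suffices to show that the scores
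\[
\ell_i(\tau):=b\,x(\tau)^\top z_i\quad(i<j),\qquad \ell_j(\tau):=b\norm{x(\tau)}^2
\]
are constant along every germ of an analytic curve $x(\tau)$ in this set.

Put $m(\tau):=\sum_{i<j}e^{\ell_i(\tau)}z_i$. On the sphere, the rest condition says that $m$ is a multiple of the unit vector $x$. In Euclidean space, it says that
\begin{equation}\label{eq:rest}
\Bigl(\lambda\sum_{i<j}e^{\ell_i}-(1-\lambda)e^{\ell_j}\Bigr)\,x=m .
\end{equation}

\medskip\noindent\textbf{Case 1: $m\not\equiv0$.}
The additive group generated by the germs $\ell_i-\ell_i(0)$, $i\le j$, is finitely generated and torsion-free. Let $y_1,\ldots,y_r$ be a basis of it over $\mathbb Z$. These germs are linearly independent over $\mathbb Q$, and every $e^{\ell_i}$ lies in the field $\mathbb F:=\mathbb C(e^{y_1},\ldots,e^{y_r})$.

Each coordinate of $x$ is algebraic over $\mathbb F$. In Euclidean space this follows from~\eqref{eq:rest}, whose scalar factor is not identically zero. On the sphere it follows from $x_a^2\,(m^\top m)=m_a^2$. Each $y_k$ is a polynomial in the coordinates of $x$, so it too is algebraic over $\mathbb F$. The field in Ax's theorem therefore has transcendence degree at most $r$. This forces $r=0$, so all scores are constant.

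\medskip\noindent\textbf{Case 2: $m\equiv0$.}
Differentiating $m$ and taking the inner product with $b\,x'$ gives $\sum_{i<j}e^{\ell_i}(\ell_i')^2=0$. Hence $\ell_i$ is constant for $i<j$. On the sphere, $\ell_j=\beta$ is constant. In Euclidean space, \eqref{eq:rest} and analyticity imply that either $x\equiv0$ or $(1-\lambda)e^{\ell_j}\equiv\lambda\sum_{i<j}e^{\ell_i}$. In both cases $\ell_j$ is constant.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:settle}}
\label{app:settle}

\begin{proof}
We again treat both flows, taking $C=I$ and $z_i=h_i$ on the sphere. In both cases
\[
v_j=-\omega_j\,C\nabla\Phi_j ,
\]
where $\omega_j$ is positive and smooth. The functions $\Phi_j$ and $Z_j$ depend only on
\[
\ell(x):=(x^\top z_1,\ldots,x^\top z_{j-1},x^\top x).
\]
Steps 1--3 prove the first assertion by induction on $j$. Assume it for the first $j-1$ tokens.

\medskip\noindent\textbf{Step 1: Boundedness.}
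Only the Euclidean case needs an argument. Let the earlier trajectories be bounded by $R$. If $\norm x\ge2R$, the total attention weight that $x$ puts on earlier tokens is at most $je^{-\lambda\norm x^2/2}$. Hence, uniformly in $s$,
\[
x^\top v_j(x)=-(1-\lambda)\,x^\top Cx+o(1)\qquad(\norm x\to\infty).
\]
All sufficiently large balls centered at the origin are therefore forward invariant for token $j$.

\medskip\noindent\textbf{Step 2: The potential converges.}
All limit points of $(z_1(s),\ldots,z_{j-1}(s))$ have the same Gram matrix, so they differ by orthogonal maps. The equation $\nabla\Phi_j(x)=0$ is preserved when one orthogonal map is applied to $x$ and to all earlier tokens. By Lemma~\ref{lem:finite}, a single finite set $\mathcal L$ therefore contains $\ell(x)$ for every critical point $x$ associated with any of these limit points. The corresponding critical values of $\Phi_j$ form a finite set $\mathcal V$.

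Let $\varphi(s):=\Phi_j(z_j(s))$, with the earlier tokens also evaluated at depth $s$. The trajectories are bounded and the earlier velocities tend to zero. So, for some $c>0$,
\begin{equation}\label{eq:descent}
\varphi'(s)\le-c\norm{\nabla\Phi_j(z_j(s))}^2+o(1).
\end{equation}
Suppose $\liminf\varphi<\limsup\varphi$, and choose $a\notin\mathcal V$ strictly between them. There are depths $s_k\to\infty$ with $\varphi(s_k)=a$ and $\varphi'(s_k)\ge0$. By~\eqref{eq:descent}, $\nabla\Phi_j(z_j(s_k))\to0$. A subsequential limit then gives a critical point with value $a$, contradicting $a\notin\mathcal V$. Thus $\varphi$ converges.

\medskip\noindent\textbf{Step 3: The scores converge.}
Integrating~\eqref{eq:descent} gives $\int_s^{s+1}\norm{\nabla\Phi_j(z_j)}^2\to0$. The integrand is uniformly continuous in depth, so $\nabla\Phi_j(z_j(s))\to0$, and hence $\dot z_j\to0$. Every limit point of the bounded continuous path $s\mapsto\ell(z_j(s))$ now lies in $\mathcal L$. The set of these limit points is connected and finite, so it is a single point. This completes the induction. In particular, every limit point of $(z_1,\ldots,z_n)$ is at rest, and each $Z_j(z_j(s))$ has a positive limit.

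\medskip\noindent\textbf{Step 4: Volume cannot keep expanding.}
Fix the first $j-1$ inputs. Let the initial value $x$ of token $j$ range over a forward invariant ball $\mathcal B$, or over $\mathcal B=S^{d-1}$. The flow map $x\mapsto z_j(T)$ is injective and sends $\mathcal B$ into itself. By Liouville's formula, its Jacobian determinant is $e^{J_T(x)}$, where
\[
J_T(x):=\int_0^T\dv v_j(z_j(s))\,ds .
\]
Consequently
\begin{equation}\label{eq:volume}
\int_{\mathcal B}e^{J_T(x)}\,dx\le\operatorname{vol}(\mathcal B).
\end{equation}
By Markov's inequality and the Borel--Cantelli lemma, for almost every $x\in\mathcal B$ we have $J_T(x)\le2\log T$ for all large integers $T$. Exhaust the state space by such sets $\mathcal B$ and apply Fubini's theorem. For almost every input of length $n$ and every $j\le n$, we obtain $\limsup_TJ_T/T\le0$ along the integers.

\medskip\noindent\textbf{Conclusion.}
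Along a trajectory, $\dv v_j(z_j)$ is bounded and $Z_j(z_j)$ has a positive limit. Step 4 therefore gives
\[
\limsup_{T\to\infty,\ T\in\mathbb N}\ \frac1T\int_0^T\sum_{j\le n}Z_j(z_j)\dv v_j(z_j)\,ds\le0 .
\]
The integrand thus has a nonpositive lower limit as $s\to\infty$. Choose depths realizing this lower limit, and pass to a convergent subsequence of configurations. The limit is at rest and satisfies~\eqref{eq:weak}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:finite}}
\label{app:rate}

\begin{proof}
Write $\langle f\rangle:=T^{-1}\int_0^T\E f(s)\,ds$, and abbreviate $Z_j(h_j)$ to $Z_j$. We keep the notation $G$, $S_j$ and $A_j$ from the proof of Theorem~\ref{thm:sphere}.

\medskip\noindent\textbf{Step 1: An entropy bound.}
Condition on $x_1,\ldots,x_{j-1}$. By~\eqref{eq:volume}, $\int e^{J_T}d\sigma\le1$. Apply the entropy inequality
\[
\int J_T\,d\nu\le\mathrm{KL}(\nu\Vert\sigma)+\log\int e^{J_T}d\sigma
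\]
to the conditional law $\nu$ of $x_j$, and take expectations. This gives $\E J_T\le H$. By~\eqref{eq:sphere-div},
\begin{equation}\label{eq:budget}
\langle S_j/Z_j\rangle\le H/T .
\end{equation}

\medskip\noindent\textbf{Step 2: Removing the normalization.}
Set $\bar Z_j:=(j-1)c_0+e^\beta\le je^\beta$, so that $Z_j-\bar Z_j=\sum_{i<j}\kappa_0(h_j,h_i)$. The Cauchy--Schwarz inequality for positive semidefinite kernels and~\eqref{eq:order} give
\[
S_j^2\le(d-1)e^\beta A_{j-1},\qquad
(Z_j-\bar Z_j)^2\le\beta e^\beta\cdot\frac{\beta A_{j-1}}{d-1}.
\]
Since $Z_j\ge je^{-\beta}$, it follows that
\[
S_j=\bar Z_j\frac{S_j}{Z_j}+\frac{S_j(Z_j-\bar Z_j)}{Z_j}
\le\bar Z_j\frac{S_j}{Z_j}+\frac{\beta e^{2\beta}}{j}A_{j-1}.
\]

\medskip\noindent\textbf{Step 3: Induction over positions.}
Let $a_j:=\langle A_j\rangle$ and $\rho:=2\beta e^{2\beta}$. For $\beta\le1/4$ we have $\rho<0.83$ and $e^\beta<1.29$. Put
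\[
b_1:=\frac{(d-1)e^\beta}{1-\rho}\le8(d-1),\qquad b_2:=\frac{2e^\beta H}{T}\le\frac{3H}T .
\]
By~\eqref{eq:sphere-div}, \eqref{eq:budget} and Step 2,
\[
a_j\le\Bigl(1+\frac\rho j\Bigr)a_{j-1}+(1-\rho)b_1+b_2\,j,\qquad a_0=0 .
\]
We have $(j-1)(1+\rho/j)+1-\rho\le j$ and $(j-1)^2(1+\rho/j)+j\le j^2$. Induction therefore gives $a_j\le b_1j+b_2j^2$. Finally, \eqref{eq:order} yields
\[
\langle\mathcal M_n^2\rangle\le\frac{\beta\,a_n}{(d-1)n^2}\le\beta\Bigl(\frac8n+\frac{3H}{(d-1)T}\Bigr).\qedhere
\]
\end{proof}

\end{document}
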